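\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Stwo}{\ensuremath{\Sigma^{\mathrm{p}}_{2}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\prof}[1]{\boldsymbol{#1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Old}{\mathit{Old}}
\newcommand{\New}{\mathit{New}}
\DeclareMathOperator{\Kemeny}{Kemeny}
\DeclareMathOperator{\Dist}{Dist}
\newcommand{\probdef}[3]{\begin{center}\fbox{\parbox{.92\linewidth}{%
#1\par\smallskip\emph{Instance:} #2\par\smallskip\emph{Question:} #3}}\end{center}}

\title{A Short Proof of \Stwo-Completeness for Manipulation, Bribery and
Control of the Kemeny Procedure\\in Judgment Aggregation}
\author{Claude}
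\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Haan proved that three kinds of strategic behavior are \Stwo-complete for
the Kemeny procedure in judgment aggregation with arbitrary propositional
constraints: (1)~manipulation, (2)~bribery, and (3)~control by adding or
deleting issues. We give a short proof of all three theorems, including all
their variants. It rests on one integrity constraint with only two kinds of
models. Hardness of manipulation and bribery follows from the triangle
inequality, with three individuals and unweighted Hamming preferences.
Hardness of control follows by adding six issues to the same construction.
\end{abstract}

\section{Introduction}

A group that decides on logically related issues is exposed to strategic
behavior. A member can lie, an outsider can pay members to change their
reports, and a chair can choose which issues are put to the vote.
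Computational social choice asks how hard it is to recognize when such an
action pays off. For the Kemeny judgment aggregation procedure,
de~Haan~\cite{deHaan16,deHaan17} showed that the question is \Stwo-complete
in all three scenarios.

\paragraph{Contributions}
We give a simpler proof of these results (Theorems~\ref{thm:man},
\ref{thm:bri} and~\ref{thm:con}). The only outside result that it needs is the
\Stwo-completeness of evaluating $\exists\forall$ Boolean formulas.

The proofs in~\cite{deHaan16} build a separate integrity constraint for each
scenario. Those for manipulation and bribery each admit four kinds of
opinions: proposed assignments to the existential variables, counterexamples
to such proposals, fallback opinions that win when nobody acts strategically,
and padded opinions for the individuals to hold. Several blocks of auxiliary
issues balance these four kinds against one another.

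We show that the first two kinds suffice. We call them \emph{claims} and
\emph{refutations}. The idea is to let two individuals hold opposite
refutations. Their votes cancel, apart from a fixed penalty on claims. The
penalty is one more than the distance from a claim to any of its refutations,
so a third individual can make a claim win exactly if it has no refutation. The
manipulator sincerely holds a claim that is known to be refuted. Her sincere
report then makes refutations win, although she prefers every claim to every
refutation. Thus neither fallback opinions nor padded ones are needed.
Changing one opinion in the profile gives the reduction for bribery, with
unit weights in place of the weights $0$ and~$1$ of~\cite{deHaan16}. Control
takes six more issues. One membership argument serves all the problems.

\paragraph{Related Work}
The complexity of manipulation and bribery in judgment aggregation was first
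studied for premise-based rules~\cite{BEER15,EGP12}. Conati et
al.~\cite{CNHJ24} later obtained completeness results at the second level of
the Polynomial Hierarchy for manipulation and bribery under several rules.
Our comparisons refer to the proofs in~\cite{deHaan16}; we have not compared
our argument with those in the conference papers~\cite{CNHJ24,deHaan17}.

Several ingredients come from~\cite{deHaan16}: the encoding of assignments by
twin variables, the contest between a proposal and a slightly cheaper
counterexample, and the guess-and-evaluate approach to membership. So do two
ideas in the control reduction, namely selecting an assignment through the
agenda and admitting the individuals' opinions through extra disjuncts. Claims
and refutations resemble the saturation construction of Eiter and
Gottlob~\cite{EG93}, and pairs of cancelling votes go back to
McGarvey~\cite{McGarvey53}. That a manipulator may as well report the outcome
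she aims for is used in~\cite{deHaan16}, and is stated for rankings by
Fitzsimmons and Hemaspaandra~\cite[Observation~6]{FH21}.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:man} presents the
construction and treats manipulation. Sections~\ref{sec:bri}
and~\ref{sec:con} reuse it for bribery and control, and
Section~\ref{sec:end} closes with remarks on its scope.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Complexity Theory}

A problem is in \Stwo{} if a nondeterministic polynomial-time algorithm with an
\NP{} oracle decides it. The problem $\textsc{QSat}_2$ asks whether a formula
$\exists X\,\forall Y\,\psi$ is true, where $X$ and~$Y$ are disjoint sets of
variables and $\psi$ is a propositional formula over $X\cup Y$. It is
\Stwo-complete under polynomial-time many-one
reductions~\cite{Stockmeyer76,Wrathall76}. We call an assignment~$\alpha$
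to~$X$ a \emph{witness} if $\psi(\alpha,\beta)$ holds for every
assignment~$\beta$ to~$Y$.

\subsection{Judgment Aggregation}

In the \emph{formula-based} framework, an \emph{agenda}~$\Phi$ consists of a
finite set~$[\Phi]$ of propositional formulas, called \emph{issues}, and their
negations. It comes with a propositional formula~$\Gamma$, the \emph{integrity
constraint}. We identify a complete judgment set with the set of issues it
accepts. A set $B\subseteq[\Phi]$ is \emph{feasible} if some model of~$\Gamma$
makes exactly the issues in~$B$ true. The set~$B$ \emph{endorses} its members
and the negations of all other issues. A \emph{profile} is a nonempty sequence
$\prof{J}=(J_1,\dots,J_p)$ of feasible sets.

Write $d(A,B)=|A\sd B|$ for the Hamming distance, and put
\[
  \Dist(B,\prof{J})=\sum_{i=1}^{p} d(B,J_i).
\]
The set $\Kemeny(\prof{J})$ of \emph{outcomes} consists of the feasible
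sets~$B$ that minimize $\Dist(B,\prof{J})$. This definition makes sense even
if some~$J_i$ is infeasible.

The \emph{extended constraint-based} framework is the special case in which
all issues are variables. The \emph{constraint-based} framework further
requires that every variable of~$\Gamma$ be an issue. We prove membership in
the formula-based framework and hardness in these special cases.

\subsection{Preferences over Outcomes}

An agent has a feasible \emph{target}~$D$ and weights
$w:[\Phi]\to\mathbb{N}$. Her \emph{loss} at~$B$ is
$\sum_{\varphi\in B\sd D}w(\varphi)$, and a smaller loss is better. In the
\emph{unweighted} case $w\equiv1$, the loss is $d(B,D)$.

Suppose that she changes the profile. Let $\Old$ and $\New$ be the sets of her
losses at the outcomes before and after the change. The five notions of
success in~\cite{deHaan16} can be written as follows.
\begin{center}
\begin{tabular}{ll}
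\toprule
Notion & Condition\\
\midrule
cautious & $\max\New<\min\Old$\\
optimistic & $\min\New<\min\Old$\\
pessimistic & $\max\New<\max\Old$\\
superoptimistic & $\min\New<\max\Old$\\
safe superoptimistic & $\min\New<\max\Old$ and $\max\New\le\min\Old$\\
\bottomrule
\end{tabular}
\end{center}
Cautious success implies each of the five, and each implies superoptimistic
success. Hence a reduction from $\textsc{QSat}_2$ works for all five notions
if a witness yields cautious success and superoptimistic success yields a
witness.

In the \emph{exact} problems the agent instead has a set $L\subseteq\Phi$ of
desired conclusions. She needs all of~$L$ to be endorsed by every new outcome
(\emph{cautious exact}) or by some new outcome (\emph{brave exact}).

\section{Manipulation}
\label{sec:man}

A manipulator is an individual whose target is her own sincere opinion. Each
of the five notions of success gives a version of the following problem.

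\probdef{\textsc{Manipulation}(Kemeny)}
{An agenda~$\Phi$, a constraint~$\Gamma$, weights~$w$, and a profile
$(J_1,\dots,J_p)$.}
{Can an agent with target~$J_1$ and weights~$w$ succeed by replacing the first
entry of the profile with some feasible set?}

\subsection{Complexity Results}

\begin{theorem}
\label{thm:man}
All five manipulation problems are \Stwo-complete. Hardness holds in the
constraint-based framework with three individuals and unweighted preferences.
\end{theorem}

We prove membership in Proposition~\ref{prop:mem} and hardness in
Proposition~\ref{prop:man}.

\begin{proposition}
\label{prop:mem}
The five manipulation problems and the two exact manipulation problems are
in~\Stwo.
\end{proposition}

\begin{proof}
For a given profile~$\prof{J}$, consider the query: is there a feasible~$B$
with $\Dist(B,\prof{J})\le s$ whose loss lies in $[a,b]$? It is in \NP, since
one can guess a model of~$\Gamma$ and read off~$B$. Binary search with such
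queries finds, in polynomial time, first the optimal value of $\Dist$ and then
the least and greatest loss of an outcome.

Now guess a model of~$\Gamma$, which determines the manipulator's report.
Compute the minima and maxima of $\Old$ and $\New$, and test the condition for
success. For the exact problems, take the loss to be the number of members
of~$L$ that are not endorsed, and test $\max\New=0$ or $\min\New=0$.
\end{proof}

\paragraph{The construction}
Take an instance $\exists X\,\forall Y\,\psi$ of $\textsc{QSat}_2$. We may
assume that $\psi$ is false under both the all-true and the all-false
assignment: replace $\psi$ by $\psi\wedge a\wedge\neg b$, for fresh existential
variables $a$ and~$b$. By adding unused variables, we may also assume that
$|X|=|Y|=n$.

The issues are the variables $v\in X\cup Y$, a fresh twin~$v'$ for each of
them, and $n+1$ fresh variables $Z=\{z_0,\dots,z_n\}$. We identify an
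assignment to~$X$ or to~$Y$ with the $n$-element set that contains $v$ for each
true variable~$v$, and $v'$ for each false one. The feasible sets are
\begin{align*}
  \text{the \emph{claims}}\quad
    & C_\alpha=\alpha\cup Z
    && \text{for all assignments $\alpha$ to $X$,}\\
  \text{the \emph{refutations}}\quad
    & R_{\alpha,\beta}=\alpha\cup\beta
    && \text{for all $\alpha,\beta$ such that $\psi(\alpha,\beta)$ is false.}
\end{align*}
These are exactly the models of the following constraint, which can be written
down in polynomial time ($\oplus$ is exclusive or):
\[
  \Gamma=\bigwedge_{x\in X}(x\oplus x')\wedge
  \biggl(
   \Bigl[\,\bigwedge_{z\in Z}z\wedge\bigwedge_{y\in Y}(\neg y\wedge\neg y')\Bigr]
   \vee
   \Bigl[\,\bigwedge_{z\in Z}\neg z\wedge\bigwedge_{y\in Y}(y\oplus y')\wedge\neg\psi\Bigr]
  \biggr).
\]
For assignments $\alpha,\gamma$ to~$X$, the distance $d(\alpha,\gamma)$ is
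even and at most~$2n$, and
\begin{equation}
\label{eq:d}
  d(C_\alpha,C_\gamma)=d(\alpha,\gamma),\qquad
  d(C_\alpha,R_{\gamma,\beta})=d(\alpha,\gamma)+2n+1.
\end{equation}

The all-true and all-false assignments give two refutations, $R^+=X\cup Y$ and
$R^-=\{v':v\in X\cup Y\}$. They disagree on all $4n$ issues outside~$Z$, and
both reject all of~$Z$. Therefore, for any set~$A$ of issues,
\begin{equation}
\label{eq:dist}
  \Dist\bigl(B,(A,R^+,R^-)\bigr)=d(A,B)+
  \begin{cases}
    6n+2 & \text{if $B$ is a claim,}\\
    4n   & \text{if $B$ is a refutation.}
  \end{cases}
\end{equation}

\begin{lemma}
\label{lem:key}
If $\alpha$ is a witness, then $\Kemeny(C_\alpha,R^+,R^-)=\{C_\alpha\}$. If
$\alpha$ is not a witness, then $C_\alpha\notin\Kemeny(A,R^+,R^-)$ for every
set~$A$ of issues.
\end{lemma}

\begin{proof}
Let $\alpha$ be a witness and $A=C_\alpha$. The value of~\eqref{eq:dist} is
$6n+2$ at~$C_\alpha$ and larger at every other claim. Every refutation
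$R_{\gamma,\beta}$ has $\gamma\ne\alpha$, hence $d(\alpha,\gamma)\ge2$, so
by~\eqref{eq:d} its value is at least $6n+3$.

If $\alpha$ is not a witness, some refutation $R_{\alpha,\beta}$ exists.
By~\eqref{eq:d} and the triangle inequality,
\[
  d(A,R_{\alpha,\beta})+4n\;\le\; d(A,C_\alpha)+6n+1.
\]
By~\eqref{eq:dist}, this refutation beats~$C_\alpha$.
\end{proof}

\begin{proposition}
\label{prop:man}
The five manipulation problems are \Stwo-hard under the restrictions of
Theorem~\ref{thm:man}.
\end{proposition}

\begin{proof}
Let $C^+=X\cup Z$ be the claim of the all-true assignment. Use the profile
$(C^+,R^+,R^-)$ and unit weights. By~\eqref{eq:d}, for the target~$C^+$,
\begin{equation}
\label{eq:loss}
  \text{claims have loss at most $2n$, and refutations have loss at least $2n+1$.}
\end{equation}
The refutation~$R^+$ has loss exactly $2n+1$. So for $A=C^+$ the minimum
of~\eqref{eq:dist} is $6n+1$, and only refutations of loss $2n+1$ attain it.
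Thus $\Old=\{2n+1\}$. By~\eqref{eq:loss}, a new outcome improves on the old
ones if and only if it is a claim.

Now apply Lemma~\ref{lem:key}. If $\alpha$ is a witness, reporting~$C_\alpha$
makes it the only outcome, which is a cautious success. Conversely, a
superoptimistic success makes some claim~$C_\alpha$ an outcome, and then
$\alpha$ is a witness.
\end{proof}

\subsection{Exact Manipulation}

\begin{corollary}
Cautious and brave exact manipulation are \Stwo-complete, even for $|L|=1$.
\end{corollary}

\begin{proof}
Membership is in Proposition~\ref{prop:mem}. For hardness, use the same
profile and $L=\{z_0\}$. The feasible sets that endorse~$z_0$ are the claims,
so Lemma~\ref{lem:key} applies.
\end{proof}

\section{Bribery}
\label{sec:bri}

A briber has a target of her own and chooses whose reports to change. There is
again one problem for each notion of success.

\probdef{\textsc{Bribery}(Kemeny)}
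{An agenda~$\Phi$, a constraint~$\Gamma$, weights~$w$, a profile~$\prof{J}$, a
feasible set~$J_0$, and a budget $k\in\mathbb{N}$.}
{Can an agent with target~$J_0$ and weights~$w$ succeed by replacing at most
$k$ entries of~$\prof{J}$ with feasible sets?}

\subsection{Complexity Results}

\begin{theorem}
\label{thm:bri}
All five bribery problems are \Stwo-complete. Hardness holds in the
constraint-based framework with three individuals, $k=1$, and unweighted
preferences. Cautious and brave exact bribery are also \Stwo-complete, even
for $|L|=1$.
\end{theorem}

\begin{proof}
For membership, guess the bribed individuals and a model of~$\Gamma$ for each,
and continue as in Proposition~\ref{prop:mem}.

For hardness, keep the issues and~$\Gamma$. Use the profile $(R^+,R^+,R^-)$,
the target $J_0=C^+$, unit weights and $k=1$. Whenever two of the three
entries equal~$R^+$, this set agrees with the strict majority on every issue,
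so it is the only outcome. In particular $\Old=\{2n+1\}$, and
by~\eqref{eq:loss} the improvements are again exactly the claims.

If $\alpha$ is a witness, replacing one copy of~$R^+$ with~$C_\alpha$ is a
cautious success by Lemma~\ref{lem:key}. Conversely, a superoptimistic success
makes some claim~$C_\alpha$ an outcome, so it must replace a copy of~$R^+$. Up
to order, the new profile is then $(A,R^+,R^-)$ for some~$A$, and $\alpha$ is a
witness by Lemma~\ref{lem:key}. With $L=\{z_0\}$, the same argument covers the
exact problems.
\end{proof}

\subsection{3-Clauses and Trivial Integrity Constraints}

De Haan~\cite{deHaan16} sketches how to move the constraint into the agenda.
His transformation also applies to our instances. This subsection is not
needed for the three theorems.

\begin{corollary}
In the formula-based framework, the five manipulation problems and the five
bribery problems remain \Stwo-hard when the constraint is~$\top$, preferences
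are unweighted, and all issues are clauses with at most three literals.
\end{corollary}

\begin{proof}
Introduce an auxiliary variable for each connective in~$\Gamma$. Write clauses
of size at most three that define these variables and assert the outermost one
(the Tseitin encoding). A set of old issues extends to a model of these
clauses exactly if it satisfies~$\Gamma$. Let $q=5n+1$ be the number of old
issues. Take $3q+1$ copies of the clauses, with disjoint auxiliary variables,
add them as issues, and drop the constraint. For $B$ satisfying~$\Gamma$, let
$\widehat B$ be the feasible set consisting of~$B$ and all new issues. Replace
each set~$B$ in the two reductions by~$\widehat B$.

Before and after a manipulation or bribe, at least two of the three
individuals accept all new issues. Rejecting a new issue therefore raises
$\Dist$ by at least~$1$, while the old issues contribute between $0$ and~$3q$
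in total. A feasible set whose old part violates~$\Gamma$ rejects a clause in
every copy, so it loses to~$\widehat{R^+}$. A feasible set whose old part~$B$
satisfies~$\Gamma$ either equals~$\widehat B$ or loses to it. Hence the
outcomes are the sets~$\widehat B$ such that $B$ is an outcome, under~$\Gamma$,
for the old parts of the reports. Since $d(\widehat A,\widehat B)=d(A,B)$, and
Lemma~\ref{lem:key} allows reports that violate~$\Gamma$, both hardness proofs
apply unchanged.
\end{proof}

\section{Control by Adding or Deleting Issues}
\label{sec:con}

A chair selects the issues to be voted on. She can be seen as adding issues to
a mandatory agenda~$\Phi'$, or as deleting non-mandatory issues from the full
agenda~$\Phi$. As noted in~\cite{deHaan16}, both views give the same decision
problem.\footnote{The displayed deletion problems in~\cite{deHaan16} restrict
the profile to~$\Phi'$. We follow the surrounding text there, which restricts
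it to the selected agenda~$\Phi''$.} The constraint is unaffected by her
choice. So if she selects the issues~$T$, the feasible sets become the
sets~$B\cap T$ with $B$ feasible for~$\Phi$.

\probdef{\textsc{Cautious/Brave-Exact-Control}(Kemeny)}
{An agenda~$\Phi$, a constraint~$\Gamma$, a possibly empty agenda
$\Phi'\subseteq\Phi$, a set $L\subseteq\Phi$, and a profile~$\prof{J}$
for~$\Phi$.}
{Is there an agenda~$\Phi''$ with $\Phi'\cup L\subseteq\Phi''\subseteq\Phi$
such that every (cautious) or some (brave) outcome of~$\prof{J}$ restricted
to~$\Phi''$ endorses all of~$L$?}

\subsection{Complexity Results}

\begin{theorem}
\label{thm:con}
Cautious and brave exact control, by adding or by deleting issues, are
\Stwo-complete. Hardness holds in the extended constraint-based framework with
three individuals, $\Phi'=\emptyset$ and $|L|=1$.
\end{theorem}

\begin{proof}
For membership, guess~$\Phi''$ and continue as in Proposition~\ref{prop:mem}.

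For hardness, add six variables $U=\{u_1,u'_1,u_2,u'_2,u_3,u'_3\}$ to the
issues of Section~\ref{sec:man}, and use the constraint
\[
  \Gamma^*=\Gamma\vee(u_1\wedge u'_1)\vee(u_2\wedge u'_2)\vee(u_3\wedge u'_3).
\]
Thus $B$ is a model exactly if $B$ contains a \emph{pair} $\{u_i,u'_i\}$ or
$B\setminus U$ is a claim or a refutation. Let $M=\{v,v':v\in X\cup Y\}$. Take
$\Phi'=\emptyset$, $L=\{z_0\}$, and the profile
\[
  J_1=M\cup\{u_1,u'_1,z_0\},\qquad
  J_2=M\cup\{u_2,u'_2\},\qquad
  J_3=M\cup\{u_3,u'_3\}.
\]
The majority accepts exactly the issues in~$M$. Its margin is~$1$ on
$U\cup\{z_0\}$ and $3$ on all other issues. Given the selected issues~$T$,
define the \emph{cost} of a model~$B$ as the sum of the margins over
$T\cap(B\sd M)$. The total distance from $B\cap T$ to the restricted profile
is this cost plus a term independent of~$B$. So the outcomes are the sets
$B\cap T$ with $B$ a cheapest model.

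$(\Rightarrow)$ Given a witness~$\alpha$, select $T=\alpha\cup U\cup\{z_0\}$.
Then $C_\alpha$ costs~$1$. Consider a model~$B$ without~$z_0$. If it contains a
pair, it costs at least~$2$. Otherwise $B\setminus U$ is a refutation
$R_{\gamma,\beta}$, necessarily with $\gamma\ne\alpha$. Then $B$ misses an
element of~$\alpha$ and costs at least~$3$. Hence every outcome contains~$z_0$.

$(\Leftarrow)$ Suppose that, for some~$T$, a cheapest model~$B$ has
$z_0\in B\cap T$. Then $B$ contains no pair, since otherwise
$B\setminus\{z_0\}$ would be a cheaper model. So $B\setminus U$ is a
claim~$C_\alpha$. Any refutation $R_{\alpha,\beta}$ would satisfy
\[
  R_{\alpha,\beta}\sd M\;\subseteq\;M\setminus\alpha
  \;\subseteq\;(B\sd M)\setminus\{z_0\},
\]
and so would be cheaper than~$B$. Hence no such refutation exists, and
$\alpha$ is a witness.

The two directions together cover both the cautious and the brave problem.
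\end{proof}

\section{Conclusion}
\label{sec:end}

We derived de Haan's three completeness theorems from one family of claims and
refutations. In each scenario the strategic agent puts a claim forward, and the
Kemeny procedure carries out the search for its refutation. Like the original
results, these are worst-case statements, and the proofs embed an arbitrary
propositional formula in the instance. They do not address a prescribed
constraint such as transitivity. In particular, they do not settle the
conjecture of~\cite{FH21} that manipulating Kemeny elections is
\Stwo-complete.

\end{document}
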